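# Beyond the Risk Ratio: Minimax Lower Bounds for General Treatment Effect Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Risk Ratio (RR) is non-linear, yet it can be estimated under the same product condition on nuisance errors as the Risk Difference. We ask whether some other causal estimand is easier, and which other non-linear measures are as easy. We consider binary outcomes and uniform covariates in dimension $d$, and assume no differentiability of the estimand. First, every non-constant function of the two response surfaces has minimax error at least of order $\varepsilon\delta$, given black-box fits of the propensity score and of the surfaces with errors $\varepsilon$ and $\delta$. If these functions are $\alpha$- and $\beta$-Hölder with $\alpha+\beta<d/2$, the bound is $n^{-2(\alpha+\beta)/(2(\alpha+\beta)+d)}$. Second, we prove a gap theorem for continuous summaries of the distribution of conditional risks. Either the summary is a function of the two marginal risks, or it is at least as hard as a quadratic functional, even in a randomized trial. Its error is then at least of order $\delta^2$, and $n^{-4\beta/(4\beta+d)}$ on large enough Hölder balls with $\beta<d/4$. Among these summaries, the error bound of the doubly robust RR estimator can be attained exactly for the Lipschitz functions of the marginal risks.

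## 1. Introduction

**Estimation of a non-linear measure.** Boughdiri, Josse and Scornet (2025) derive two efficient estimators of the Risk Ratio from observational data. Suppose that the propensity score is fitted with error $\varepsilon$ and both response surfaces with error $\delta$. The estimator RR-AIPW, a ratio of two augmented inverse propensity weighted means, needs $\varepsilon\delta=o(n^{-1/2})$. Their analysis of the one-step estimator RR-OS also needs $\delta^2=o(n^{-1/2})$. For the RR, the squared error caused by non-linearity can therefore be removed by changing the estimator.

**Choice of the estimand.** Many other non-linear summaries are in use. Examples are the average conditional RR, the variance of the conditional effect, and the risk under the best treatment rule. This raises two questions about how far the guarantee of RR-AIPW can be pushed. Is there a causal estimand that needs less than the product condition? For which measures can some estimator remove the squared error? Influence functions alone cannot settle either question. The RR shows that a one-step remainder may overstate the difficulty, and many measures have no influence function.

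**Contributions.** We answer both questions by lower bounds that hold for all estimators, in a model with binary outcomes and uniform covariates. Each bound is proved for black-box fits and for Hölder classes.

In Section 2 we consider randomized controlled trials (RCTs) and continuous summaries of the law of the conditional risks. Every such summary that is not a function of the two marginal risks obeys the lower bound of the quadratic functional, once the Hölder ball is large enough (Proposition 2.4). In Section 3 we turn to observational studies. The lower bounds known for a counterfactual mean hold for every non-constant function of the response surfaces, with no regularity assumption at all (Proposition 3.1). It follows that RR-AIPW has the best black-box rate available to any such estimand, and we determine which continuous summaries share it (Corollary 3.2). Proposition 3.3 extends the gap to summaries that involve the propensity score.

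**Related work - Lower bounds for functionals.** Bickel and Ritov (1988) found the rate $n^{-4\beta/(4\beta+d)}$ for quadratic functionals with $d=1$. Birgé and Massart (1995) treat integral functionals with a non-degenerate second derivative. Robins et al. (2009) prove the bound in $\alpha+\beta$ for a mean with missing data and for an expected conditional covariance. We use their random-sign mixtures, which also go back to Robins and Ritov (1997).

The black-box framework is due to Balakrishnan et al. (2023). The closest result is that of Jin and Syrgkanis (2025). They obtain the two regimes $\varepsilon\delta$ and $\varepsilon\delta+\delta^2$ for linear functionals of generalized regressions, under conditions on second derivatives. In all these works, an expansion of the estimand separates the hypotheses. Takatsu and Kuchibhotla (2024) avoid differentiability through van Trees inequalities, which are evaluated for each functional. What is new here is that no expansion or evaluation is needed, so that exceptions and intermediate rates are ruled out.

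Rotnitzky et al. (2021) characterize the parameters whose one-step bias is a product. They note that non-linear functions of such parameters are still rate doubly robust, and leave open the characterization of all rate doubly robust parameters. Ying (2024) studies the existence of doubly robust estimating functions. Corollary 3.2 answers a minimax version of the open question within our class of summaries.

## 2. A Gap Theorem in RCT

**Problem setting.** We observe $n$ i.i.d. copies of $(X,T,Y)$, where $T\in\{0,1\}$ is the treatment and $Y=Y^{(T)}$ is the outcome. Let $e(x)=\mathbb P[T=1\mid X=x]$, $\mu_t(x)=\mathbb E[Y^{(t)}\mid X=x]$ and $\mu=(\mu_0,\mu_1)$. The marginal risks are $\psi_t=\mathbb E[\mu_t(X)]$, and the RR is $\psi_1/\psi_0$.

**Assumption 2.1 (Sampling model).** Throughout, we assume:

1. **Unconfoundedness:** $(Y^{(0)},Y^{(1)})$ is independent of $T$ given $X$.
2. **Design:** $X$ is uniform on $[0,1]^d$ and $Y$ is binary.
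3. **Positivity:** $e,\mu_0,\mu_1$ are Borel functions with values in $I=[\eta,1-\eta]$, for a fixed $\eta\in(0,1/4]$.

A lower bound in this model remains valid in any larger one, for instance with an unknown covariate law or bounded outcomes.

**Definition 2.2 (Estimands).** An *estimand* is any real-valued function $\theta(e,\mu)$. It is *causal* if it does not depend on $e$. It is an *effect measure* if
$$\theta=\Psi\big(\mathrm{Law}(\mu(X))\big)$$
for a function $\Psi$ on the probability measures on $I^2$ that is continuous for weak convergence. An effect measure is *marginal* if it is a function of $(\psi_0,\psi_1)$.

The Risk Difference, the RR and the marginal Odds Ratio are marginal. Non-marginal effect measures include $\mathbb E[\mu_1(X)/\mu_0(X)]$, $\mathrm{Var}(\mu_1(X)-\mu_0(X))$, $\mathbb E[\min_t\mu_t(X)]$, and the mean of the top decile of conditional Risk Ratios.

For $s>0$, let $\|f\|_{C^s}$ be the largest of the sup norms of the derivatives of $f$ of order at most $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder seminorms of those of order $k$.

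**Definition 2.3 (Minimax errors).** For a set $\mathcal P$ of pairs $(e,\mu)$, let
$$R_n(\theta,\mathcal P)=\inf_{\hat\theta}\sup_{(e,\mu)\in\mathcal P}\mathbb E_{e,\mu}\big[(\hat\theta-\theta(e,\mu))^2\big]^{1/2}.$$
The Hölder class $\mathcal H(\alpha,\beta,L)$ consists of the pairs with $\|e\|_{C^\alpha}\le L$ and $\max_t\|\mu_t\|_{C^\beta}\le L$. The class $\mathcal H_{\rm RCT}(\beta,L)$ has the same condition on $\mu$, and $e\equiv1/2$. For $\varepsilon,\delta\in[0,1]$, the black-box error is
$$R_n(\theta;\varepsilon,\delta)=\sup_{\hat e,\hat\mu}R_n\Big(\theta,\big\{\|e-\hat e\|_2\le\varepsilon,\ \max_t\|\mu_t-\hat\mu_t\|_2\le\delta\big\}\Big).$$
We write $R_n^{\rm RCT}(\theta;\delta)$ for the same quantity with $e=\hat e\equiv1/2$.

The pilots $\hat e,\hat\mu_0,\hat\mu_1$ are fixed $I$-valued functions known to the estimator. They stand for fits obtained on a separate fold. The supremum over pilots is needed because a general estimand may be constant near a given pilot. Our black-box lower bounds also hold with sup norms in place of $L^2$ norms, by the same proofs. Constants may depend on $\theta,d,\eta,\alpha,\beta,L$, but never on $n,\varepsilon,\delta$.

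**Proposition 2.4 (Gap for effect measures).** *Let $\theta$ be an effect measure that is not marginal.*

1. *There is $c>0$ such that $R_n^{\rm RCT}(\theta;\delta)\ge c\,\delta^2$ for all $n$ and $\delta$.*
2. *For every $\beta\in(0,d/4)$, there are $L_0$ and $c>0$ such that, for all $L\ge L_0$ and all large $n$,*
$$R_n\big(\theta,\mathcal H_{\rm RCT}(\beta,L)\big)\ge c\,n^{-4\beta/(4\beta+d)}.$$

In an RCT, the marginal risks can be estimated at rate $n^{-1/2}$ with no pilot and no smoothness. For every other effect measure, this rate requires $\delta=O(n^{-1/4})$ in the first model and $\beta\ge d/4$ in the second. In particular, no effect measure has a limiting black-box error of order $\delta^3$.

Neither bound can be raised in general. Both are attained for $\mathbb E[\mu_0(X)^2]$: the first by Corollary 3.2 when $\delta\ge n^{-1/4}$, and the second by a second-order U-statistic (Robins et al., 2008). It matters that $\theta$ depends only on the law of $\mu(X)$. The RR within a fixed subgroup is not marginal, yet it can be estimated at rate $n^{-1/2}$.

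The difficulty in the proof is that we only know that $\Psi$ reacts to some *large* mean-preserving spread of the risks, while only *small* perturbations are statistically invisible. We place small perturbations at many risk levels, with weights chosen so that their effects on the law cancel at all levels but three. The net effect is exactly a small fraction of the large spread. The same law is also produced by a smooth change of $\mu$ elsewhere in the covariate space. The step can therefore be repeated without leaving the Hölder ball.

## 3. Lower Bounds in Observational Studies

### 3.1. Arbitrary causal estimands

An unknown propensity score adds a second obstruction, which no non-constant causal estimand escapes.

**Proposition 3.1 (Universal product bound).** *Let $\theta$ be any causal estimand.*

1. *If $\theta$ is not constant, there is $c>0$ such that, for all $n,\varepsilon,\delta$,*
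$$R_n(\theta;\varepsilon,\delta)\ge c\,\big(\varepsilon\delta+\min(\delta,n^{-1/2})\big).$$
2. *Let $\alpha,\beta>0$ and $L\ge1$. If $\theta$ is not constant on $\mathcal H(\alpha,\beta,L)$, there is $c>0$ such that, for all large $n$,*
$$R_n\big(\theta,\mathcal H(\alpha,\beta,L)\big)\ge c\,\Big(n^{-1/2}+n^{-\frac{2(\alpha+\beta)}{2(\alpha+\beta)+d}}\Big).$$

Here $\theta$ may be discontinuous and may refer to specific covariates. The marginal risks, and hence the RR, have root-$n$ consistent estimators when $\alpha+\beta>d/2$ (Liu et al., 2017). No choice of causal estimand lowers this threshold.

### 3.2. The reach of RR-AIPW and RR-OS

Put $\hat e_1=\hat e$ and $\hat e_0=1-\hat e$. Let $\hat\psi_t$ be the projection onto $I$ of the AIPW mean
$$\frac1n\sum_{i=1}^n\Big(\hat\mu_t(X_i)+\mathbf 1_{T_i=t}\frac{Y_i-\hat\mu_t(X_i)}{\hat e_t(X_i)}\Big).$$
Up to this projection, $\hat\psi_1/\hat\psi_0$ is RR-AIPW computed on one fold.

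**Corollary 3.2 (Rate double robustness).**

1. *An effect measure satisfies $R_n(\theta;\varepsilon,\delta)\le C(n^{-1/2}+\varepsilon\delta)$ for some $C$ and all $n,\varepsilon,\delta$ if and only if $\theta=G(\psi_0,\psi_1)$ with $G$ Lipschitz on $I^2$. In that case $G(\hat\psi_0,\hat\psi_1)$ attains the bound.*
2. *Let $\theta=G(\mathbb E[f(\mu(X))])$ be non-constant, where $f$ is a $C^2$ map from a neighbourhood of $I^2$ to $\mathbb R^k$ and $G$ is Lipschitz on $\mathbb R^k$. Uniformly in $n$, $\varepsilon$ and $\delta\ge n^{-1/2}$,*
$$R_n(\theta;\varepsilon,\delta)\asymp\begin{cases}n^{-1/2}+\varepsilon\delta&\text{if $\theta$ is marginal,}\\ n^{-1/2}+\varepsilon\delta+\delta^2&\text{otherwise.}\end{cases}$$

Thus, whenever an effect measure admits the guarantee of RR-AIPW, plugging in the two AIPW means achieves it. The squared error in the analysis of RR-OS can be removed for the ratio of average risks. It cannot be removed for the average ratio of risks, or for any other non-marginal measure.

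### 3.3. Summaries that involve the propensity score

Some targets, such as the RR in the overlap-weighted population, depend on $e$.

**Proposition 3.3 (Gap for general summaries).** *Let $\theta=\Psi(\mathrm{Law}(e(X),\mu(X)))$, with $\Psi$ weakly continuous on the probability measures on $I^3$. Suppose that $\theta$ is not a function of $\psi_0$, $\psi_1$ and the law of $(T,Y)$. Then at least one of the following holds, with constants $c>0$.*

1. *We have $R_n(\theta;0,\delta)\ge c\delta^2$ for all $n,\delta$. For all $\alpha>0$ and $0<\beta<d/4$, we have $R_n(\theta,\mathcal H(\alpha,\beta,L))\ge cn^{-4\beta/(4\beta+d)}$ when $L$ and $n$ are large.*
2. *We have $R_n(\theta;\varepsilon,0)\ge c\varepsilon^2$ for all $n,\varepsilon$. For all $\beta>0$ and $0<\alpha<d/4$, we have $R_n(\theta,\mathcal H(\alpha,\beta,L))\ge cn^{-4\alpha/(4\alpha+d)}$ when $L$ and $n$ are large.*

For such a summary, exact knowledge of one of the two nuisance functions does not make up for a poor fit of the other.

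## 4. Conclusion

In the black-box model, RR-AIPW has the best rate that a non-constant causal estimand can have. Among effect measures, that rate is shared exactly by the Lipschitz functions of the two marginal risks. Every non-marginal measure pays at least the price of a quadratic functional.

Our bounds are floors, and a particular non-smooth measure may be much harder. We match them for smooth measures in the black-box model, but we do not determine the Hölder rate of each measure. Rate double robustness for estimands that refer to specific covariates also remains to be characterized.

## A. Appendix

### A.1. Preliminary results

We write $[y]$ for the point mass at $y$. We fix a non-decreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. We use two standard facts on Hölder norms. First, $\|fg\|_{C^s}\le C\|f\|_{C^s}\|g\|_{C^s}$. Second, if $h\le1$ and the derivatives of $f$ of each order $k\le\lceil s\rceil$ are bounded by $Ah^{-k}$, then $\|f\|_{C^s}\le CAh^{-s}$.

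The first lemma compares two mixtures. Its Hellinger calculation is a version of that in Robins et al. (2009). It does not assume that $\theta$ concentrates under either mixture: we deduce this from the existence of an accurate estimator.

**Lemma A.1 (Comparison of mixtures).** *There is $c_0=c_0(\eta)>0$ with the following property. Let $B_1,\dots,B_K$ be disjoint Borel subsets of $[0,1]^d$ of volume at most $w$, and let $\lambda$ be uniform on $\{-1,1\}^K$. For $i=0,1$, let $(e^i_\lambda,\mu^i_\lambda)\in\mathcal P$ give $(T,Y)$ the conditional probabilities*
$$q(o\mid x)+\sum_j\lambda_j\mathbf 1_{B_j}(x)\,u_i(o\mid x),\qquad o\in\{0,1\}^2,$$
*where $q,u_0,u_1$ do not depend on $\lambda$. Suppose that, for all arguments,*
$$|u_0(o\mid x)u_0(o'\mid x')-u_1(o\mid x)u_1(o'\mid x')|\le D.$$
*If $nw\le1/2$ and $n^2wD^2\le c_0$, then every estimand satisfies*
$$\big|\mathbb E_\lambda\theta(e^0_\lambda,\mu^0_\lambda)-\mathbb E_\lambda\theta(e^1_\lambda,\mu^1_\lambda)\big|\le10\,R_n(\theta,\mathcal P).$$

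*Proof.* Let $Q_i$ be the law of the sample under mixture $i$.

**Distance.** Given the covariates, $Q_i$ is a product over the sets $B_j$ and the complement of their union. The last factor does not depend on $i$. If $B_j$ contains $m$ points $x_1,\dots,x_m$, its factor has mass function
$$f_i(o_1,\dots,o_m)=\sum_{\substack{A\subset\{1,\dots,m\}\\|A|\text{ even}}}\ \prod_{k\in A}u_i(o_k\mid x_k)\prod_{k\notin A}q(o_k\mid x_k).$$
So $f_0=f_1$ when $m\le1$. On $B_j$ we have $\eta^2\le q\pm u_i\le1$. This gives $f_i\ge\eta^{2m}$ and $|u_i|\le q\le1$. Grouping the factors indexed by $A$ in pairs and telescoping, we get $|f_0-f_1|\le m2^mD\le4^mD$. With $\Gamma=64/\eta^2$, summing over the $4^m$ outcomes yields
$$\sum(\sqrt{f_0}-\sqrt{f_1})^2\le\sum\frac{(f_0-f_1)^2}{f_0}\le\Gamma^mD^2.$$
The squared Hellinger distance is subadditive over products, and $B_j$ contains $m$ points with probability at most $(n|B_j|)^m/m!$. Hence
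$$H^2(Q_0,Q_1)\le D^2\sum_j\sum_{m\ge2}\frac{(\Gamma n|B_j|)^m}{m!}\le\Gamma^2\exp(\Gamma)\,n^2wD^2.$$
For small $c_0$, we obtain $\mathrm{TV}(Q_0,Q_1)\le H(Q_0,Q_1)\le1/2$.

**Concentration.** Let $\hat\theta$ have root mean squared error at most $r>0$ on $\mathcal P$. Expand $F_i(\lambda)=\theta(e^i_\lambda,\mu^i_\lambda)$ in the orthonormal Walsh basis (O'Donnell, 2014), as $F_i=\sum_A\hat F_i(A)\prod_{j\in A}\lambda_j$. Let $O$ be the set of $j$ such that $B_j$ contains a sample point. It is independent of $\lambda$. Given the sample and $(\lambda_j)_{j\in O}$, the other signs remain independent and uniform. The conditional mean of $F_i$ therefore keeps exactly the terms with $A\subset O$, and
$$r^2\ge\mathbb E[(\hat\theta-F_i)^2]\ge\sum_{A\ne\emptyset}\hat F_i(A)^2\,\mathbb P[A\not\subset O]\ge(1-nw)\mathrm{Var}(F_i)\ge\tfrac12\mathrm{Var}(F_i).$$
Thus $\mathbb E_{Q_i}[(\hat\theta-\mathbb EF_i)^2]\le(1+\sqrt2)^2r^2\le6r^2$.

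**Testing.** By Markov's inequality, the event $\{|\hat\theta-\mathbb EF_i|\le5r\}$ has $Q_i$-probability greater than $3/4$. Since $\mathrm{TV}(Q_0,Q_1)\le1/2$, these two events intersect. So $|\mathbb EF_0-\mathbb EF_1|\le10r$, and we take the infimum over $r$. ∎

**Lemma A.2 (Two points).** *Let $c_1=\sqrt{\eta/8}$. If $(1/2,\mu)$ and $(1/2,\mu')$ belong to $\mathcal P$ and $\max_t\|\mu_t-\mu'_t\|_\infty\le c_1n^{-1/2}$, their values of $\theta$ differ by at most $10R_n(\theta,\mathcal P)$.*

*Proof.* The squared Hellinger distance for one observation is at most $2c_1^2/(\eta n)=1/(4n)$. The two laws of the sample are thus within total variation $1/2$, and the testing step above applies. ∎

The next construction is a finite version of an idea of Whitney (1935). It gives a function with many equally spaced plateaus and bounded Hölder norm, even when $\beta>1$.

**Lemma A.3 (Staircase).** *For $J\ge1$ and $N=2^{dJ}$, there are a $C^\infty$ function $W_J:\mathbb R^d\to[0,1]$ and disjoint cubes $U_0,\dots,U_{N-1}\subset[0,1]^d$ of side $2^{-J-1}$ such that $W_J=i/N$ on $U_i$. Moreover, $\sup_J\|W_J\|_{C^\beta}<\infty$ for every $\beta\in(0,d/2)$.*

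*Proof.* Start from $[0,1]$. At stage $j$, remove a central open gap of length $4^{-j}$ from each of the $2^{j-1}$ current intervals. The total length removed is at most $1/2$, so each interval of stage $j$ has length at least $2^{-j-1}$.

Let $\gamma_j$ equal $0$ on the left children and $1$ on the right children created at stage $j$. Consecutive intervals of this stage are at least $4^{-j}$ apart. Using rescaled copies of $S$ in the gaps, we extend $\gamma_j$ to a smooth $[0,1]$-valued function on $\mathbb R$ with $\|\gamma_j\|_{C^\beta}\le C4^{j\beta}$. Set
$$W_J(x)=\sum_{j=1}^J\sum_{l=1}^d2^{-d(j-1)-l}\gamma_j(x_l).$$
On the $N$ products of intervals of stage $J$, the digits $\gamma_j(x_l)$ run through all of $\{0,1\}^{dJ}$. So $W_J$ takes each value $i/N$ on one such product, and we choose $U_i$ inside it. Finally, $\|W_J\|_{C^\beta}\le C\sum_j2^{-d(j-1)}4^{j\beta}$, and this series converges when $2\beta<d$. ∎

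### A.2. Proofs of Section 2

To cover Proposition 3.3 as well, we write $z=(e,\mu_0,\mu_1)$ and $\theta=\Psi(\mathrm{Law}(z(X)))$, with $\Psi$ weakly continuous.

A vector $v\in\mathbb R^3$ is an *outcome direction* if its first coordinate vanishes, and a *propensity direction* if its last two do. Along either kind of direction, the four conditional probabilities of $(T,Y)$ are affine. We say that $\Psi$ *detects a split* in direction $v$ if
$$\Psi\big(\omega+\pi[p]\big)\ne\Psi\Big(\omega+\frac\pi2[p-v]+\frac\pi2[p+v]\Big)\tag{1}$$
for some $\pi\in(0,1]$, some $p$ with $p\pm v\in I^3$, and some finitely supported non-negative measure $\omega$ on $I^3$ of mass $1-\pi$.

**Lemma A.4 (Merging).** *Suppose that $\Psi$ detects no split in an outcome direction. Let $\omega$ and $\zeta\neq0$ be finitely supported non-negative measures on $I^3$ with total mass one, with $e$ constant on the support of $\zeta$. Then $\Psi(\omega+\zeta)$ is unchanged when $\zeta$ is replaced by an atom of the same mass at its barycentre. The same holds for propensity directions when $\mu$ is constant on the support of $\zeta$.*

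*Proof.* Suppose first that $\zeta$ consists of $2^k$ atoms of equal mass, possibly repeated. Merge them in pairs at their midpoints, and repeat for $k$ rounds. No merge changes $\Psi$. A general $\zeta$ is a limit of such measures, and $\Psi$ is continuous. ∎

**Lemma A.5 (From one split to a rate).** *Suppose that (1) holds for an outcome or propensity direction $v$. There is a $C^\infty$ function $g$ on $[0,1]^d$, with values in the convex hull of $p$ and the support of $\omega$, for which the following holds. Consider the $I^3$-valued functions of the form $z=g+vf$, with $f$ real-valued.*

1. *There is $c>0$ such that, for all $n$ and $\delta\in(0,1]$, some $\hat f$ with $g+v\hat f\in I^3$ satisfies $R_n(\theta,\{\|f-\hat f\|_\infty\le\delta\})\ge c\delta^2$.*
2. *For $\beta\in(0,d/4)$, there are $L_1$ and $c>0$ such that $R_n(\theta,\{\|f\|_{C^\beta}\le L_1\})\ge cn^{-4\beta/(4\beta+d)}$ for large $n$.*

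*Proof.* Let $\nu,\nu'$ be the two measures in (1), and let $\Delta=|\Psi(\nu)-\Psi(\nu')|>0$. By continuity, fix $\xi\in(0,\pi/8)$ such that moving $\nu$ or $\nu'$ by at most $10\xi$ in total variation changes $\Psi$ by at most $\Delta/4$. Put
$$\mathsf m=[1]+[-1]-2[0].$$

**Background.** Take a step function of $x_1$ that has law $\nu$ and equals $p$ for $x_1\le\pi$. Smooth its jumps by convex interpolation, on a subset of $\{x_1>\pi\}$ of volume at most $\xi$. This defines $g$. All functions $f$ below take values in $[-1,1]$ and vanish for $x_1\ge\pi$, so $g+vf$ takes values in $I^3$.

**Two adjustable plateaus.** For $0\le s\le s_*=\pi/2-3\xi$, let
$$A_s(y)=S\Big(\frac y\xi\Big)-S\Big(\frac{y-\xi-s}\xi\Big),\qquad r_s(x)=A_s(x_1-\xi)-A_s(x_1-\pi/2).$$
The function $A_s$ rises on $[0,\xi]$, equals $1$ on $[\xi,\xi+s]$, and falls on $[\xi+s,2\xi+s]$. The two terms of $r_s$ are supported in $x_1\in[\xi,\pi/2]$ and $x_1\in[\pi/2,\pi]$. Their derivatives are bounded uniformly in $s$. Changing $s$ only lengthens the plateaus and translates the falling parts, so
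$$\mathrm{Law}(r_s(X))=\mathrm{Law}(r_0(X))+s\,\mathsf m.\tag{2}$$

**A staircase.** For $J\ge1$, set $N=2^{dJ}$, $b=2/N$ and $y_i=-1+ib$. The function
$$V(x)=\big(2W_J(2x/\xi)-1\big)\big(1-S(2x_1/\xi-1)\big)$$
vanishes for $x_1\ge\xi$. It equals $y_i$ on the cube $U_i'=(\xi/2)U_i$, whose side is $\ell=\xi2^{-J-2}$. Let $\hat f_s=V+r_s$.

**Bumps.** For $0\le r\le1/2$, let $\chi_r(x)=1-S(|12x|^d-1-r)$, where $|\cdot|$ is the Euclidean norm. This function is constant near the origin, so it is smooth, with derivatives bounded uniformly in $r$. Its support has radius less than $1/4$.

The map $x\mapsto|12x|^d$ sends Lebesgue measure to $c_d$ times Lebesgue measure on $[0,\infty)$, where $c_d<1$ is the volume of the ball of radius $1/12$. Hence $\int F(\chi_r)=\int F(\chi_0)+c_drF(1)$ for every bounded Borel $F$ with $F(0)=0$.

Let $x^\pm=(1/2\pm1/4,1/2,\dots,1/2)$ and $\phi_r(x)=\chi_r(x-x^+)-\chi_r(x-x^-)$. The two terms have disjoint supports inside the open unit cube. So $\phi_r(X)$ has a symmetric law, and
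$$\mathrm{Law}(\phi_r(X))=\mathrm{Law}(\phi_0(X))+c_dr\,\mathsf m.\tag{3}$$

**Two families.** Divide each cube $U'_i$, for $1\le i\le N-1$, into cells of side $h$, where $\ell/h$ is an integer. Give each cell a sign $\lambda_j$. On a cell of $U_i'$ with lower corner $x_j$, add to $\hat f_s$ the bump
$$\lambda_j\,b\,\phi_r\big((x-x_j)/h\big).$$
Call the result $f^0_{s,\lambda}$ when $r=0$ in every cell, and $f^1_{s,\lambda}$ when $r=\min(i,N-i)/N$ in the cells of $U_i'$. The values on $U_i'$ lie in $[y_{i-1},y_{i+1}]\subset[-1,1]$.

By symmetry, the laws of $f^0_{s,\lambda}(X)$ and $f^1_{s,\lambda}(X)$ do not depend on $\lambda$. By (3), the second law minus the first equals
$$\frac{c_d\ell^d}N\sum_{i=1}^{N-1}\min(i,N-i)\big([y_{i+1}]+[y_{i-1}]-2[y_i]\big).$$
Extend the sequence $\min(i,N-i)$ by zero outside $\{1,\dots,N-1\}$. Its second difference is $1$ at $i=0$ and $i=N$, is $-2$ at $i=N/2$, and vanishes elsewhere. The sum above is therefore exactly $\mathsf m$. Set
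$$\rho=\frac{c_d\ell^d}{N}=\frac{c_d}4\Big(\frac\xi4\Big)^db^2\le\xi.$$
The bumps and $V$ live in $\{x_1\le\xi\}$, where $r_s$ vanishes. With (2), we get the key identity
$$\mathrm{Law}(f^1_{s,\lambda}(X))=\mathrm{Law}(f^0_{s+\rho,\lambda}(X))\qquad\text{for }s+\rho\le s_*.\tag{4}$$

**Chaining.** These functions vanish outside $\{x_1\le\pi\}$, and $g=p$ on that set. So the law of $f(X)$ determines that of $(g+vf)(X)$. It follows that $\Theta(s)=\theta(g+vf^0_{s,\lambda})$ does not depend on $\lambda$, and (4) gives $\theta(g+vf^1_{s,\lambda})=\Theta(s+\rho)$.

For fixed $s$, the two families have the form required in Lemma A.1. Here $q$ corresponds to $g+v\hat f_s$, $w=h^d$, $|u_i|\le b$ and $D=2b^2$. Suppose that
$$nh^d\le1/2\quad\text{and}\quad4n^2h^db^4\le c_0.\tag{5}$$
Then $|\Theta(s+\rho)-\Theta(s)|\le10R_n(\theta,\mathcal P_s)$, where $\mathcal P_s$ is the union of the two families.

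At $s=0$, the law of $(g+vf^0_{s,\lambda})(X)$ is within $6\xi$ of $\nu$ in total variation. For $s\in[s_*-\xi,s_*]$, each of the two plateaus has volume at least $\pi/2-4\xi$, and the law is within $9\xi$ of $\nu'$. So $\Theta$ changes by at least $\Delta/2$ between $0$ and $\rho\lfloor s_*/\rho\rfloor$. This takes at most $1/\rho$ steps of length $\rho$. For some $s$, therefore,
$$R_n(\theta,\mathcal P_s)\ge\Delta\rho/20=cb^2.\tag{6}$$

**Choice of parameters.** For part 1, choose $J$ with $2^{-d}\delta<b\le\delta$, and then $h$ small enough for (5). Both families are within $b$ of $\hat f_s$ in sup norm, so (6) gives the claim.

For part 2, let $h_*=n^{-2/(4\beta+d)}$ and $\kappa=\min(1,(c_0/4)^{1/4})$. Choose $J$ with $2^{-d}\kappa h_*^\beta<b\le\kappa h_*^\beta$. Then $\ell\asymp h_*^{\beta/d}$, so for large $n$ we can choose $h\in[h_*/2,h_*]$ with $\ell/h$ an integer. Since $4\beta<d$, we have $nh^d\to0$. Also $4n^2h^db^4\le4\kappa^4\le c_0$, so (5) holds.

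The sum of the bumps has $C^\beta$ norm at most $Cbh^{-\beta}\le C'$. By Lemma A.3, $\|\hat f_s\|_{C^\beta}$ is bounded uniformly in $J$ and $s$. All the families thus lie in one ball, of radius $L_1$ independent of $n$, and (6) gives the claim. ∎

*Proof of Proposition 2.4.* View $\Psi$ as a function of the law of $z(X)$ that ignores the first coordinate. Suppose that it detects no split in an outcome direction. Apply Lemma A.4 with $\omega=0$ and $e=1/2$. It shows that $\Psi(\nu)$ depends only on the mean of $\nu$ when $\nu$ is finitely supported. By continuity this holds for all $\nu$, so $\theta$ is marginal, a contradiction.

Hence (1) holds in an outcome direction. Since $\Psi$ ignores $e$, we may set the first coordinates of $p$ and of the atoms of $\omega$ to $1/2$. All models in Lemma A.5 then have $e\equiv1/2$. The coordinates of $v$ are at most $1/2$ in absolute value and $g$ is smooth, so both claims follow, with pilot $g+v\hat f$ in the first. ∎

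### A.3. Proofs of Section 3

#### A.3.1. Arbitrary causal estimands

*Proof of Proposition 3.1.* We write $\theta(\mu)$ for the estimand and start with part 2. Put $R_n=R_n(\theta,\mathcal H(\alpha,\beta,L))$.

**Automatic continuity.** The sequence $R_n$ is non-increasing. If it does not tend to zero, there is nothing to prove. If it does, Lemma A.2, applied at arbitrarily large sample sizes, shows that $\theta$ is uniformly continuous in sup norm on the Hölder ball.

Take two elements of the ball with different values of $\theta$, and shrink them slightly towards $(1/2,1/2)$. We obtain $g,g'$ with $\Delta=|\theta(g)-\theta(g')|>0$, with norms strictly less than $L$, and with ranges in the interior of $I^2$. Let $v=g'-g=(v_0,v_1)$ and $v^*=(-v_0,v_1)$.

Cut the segment $[g,g']$ into $\lceil\sqrt n/c_1\rceil$ equal steps. Lemma A.2 gives $R_n\ge cn^{-1/2}$. It remains to prove the other bound when $\alpha+\beta<d/2$.

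**A chain of random surfaces.** Fix a smooth $\varphi\ge0$, compactly supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\varphi(x-j)^2=1$. It is obtained by normalizing any non-negative bump that is positive on $[-1/2,1/2]^d$. Random perturbations of constant variance, which this identity produces, also appear in Aronow and Lopatto (2026).

Let $\varphi_j(x)=\varphi(x/h-j)$, restricted to $[0,1]^d$. Split the indices into $M=2^d$ classes according to the parities of their coordinates. Within a class, the supports are disjoint and have volume at most $(2h)^d$. For independent uniform signs $\lambda_j$, put
$$\Lambda_l=\sum_{j\in\text{class }l}\lambda_j\varphi_j,\qquad\Phi_l=\Lambda_l^2.$$
The functions $\Phi_l$ do not depend on the signs, and $\sum_{l=1}^M\Phi_l=1$. We extend the class index periodically.

Let $h=n^{-2/(2(\alpha+\beta)+d)}$ and $b=\kappa h^\beta$, for a small constant $\kappa\le1/4$. Choose $a\in[\kappa h^\alpha/2,\kappa h^\alpha]$ such that $N=1/(4ab)$ is an integer. For $0\le k\le MN$, define
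$$\mu^k_\lambda=g+4ab\,v\sum_{l=1}^k\Phi_l+b\,v^*\sum_{l=1}^M\Lambda_l,\qquad m_k=\mathbb E_\lambda\theta(\mu^k_\lambda).$$
Each full cycle of $M$ steps adds exactly $v/N$. So $\mu^k_\lambda$ differs from a point of $[g,g']$ by at most $Cb$ in sup norm, and by at most $Cbh^{-\beta}=C\kappa$ in $C^\beta$ norm. Likewise $\|a\Lambda_l\|_{C^\alpha}\le C\kappa$. For small $\kappa$, all pairs $(1/2\pm a\Lambda_l,\mu^k_\lambda)$ therefore belong to $\mathcal H(\alpha,\beta,L)$.

Since $b\to0$, uniform continuity gives $m_0\to\theta(g)$ and $m_{MN}\to\theta(g')$.

**One step.** Fix $k\ge1$ and condition on the signs outside class $k$. Write $\Lambda=\Lambda_k$ and $\Phi=\Phi_k$. The surfaces $\mu^{k-1}_\lambda$ and $\mu^k_\lambda$ are the cases $\sigma=1$ and $\sigma=-1$ of
$$\bar g+b\,v^*\Lambda-2\sigma ab\,v\,\Phi,$$
where $\bar g$ takes values in $I^2$ and depends neither on $\sigma$ nor on the remaining signs. Pair this surface with the propensity score $e=1/2+\sigma a\Lambda$. Since $\theta$ is causal, this choice does not affect its value.

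With $s_t=2t-1$, we have $\mathbb P[T=t\mid x]=1/2+s_t\sigma a\Lambda$ and $v^*_t=s_tv_t$. Multiplying out and using $\Lambda^2=\Phi$, we find
$$\mathbb P[T=t,Y=1\mid x]=\frac{\bar g_t}2+s_t\Lambda\Big(bv_t\big(\tfrac12-2a^2\Phi\big)+\sigma a\bar g_t\Big),$$
$$\mathbb P[T=t,Y=0\mid x]=\frac{1-\bar g_t}2+s_t\Lambda\Big(-bv_t\big(\tfrac12-2a^2\Phi\big)+\sigma a(1-\bar g_t)\Big).$$
This is the form required in Lemma A.1. The two perturbations are $u'\pm u''$ with $|u'|\le b$ and $|u''|\le a$, so we may take $D=4ab$.

Since $\alpha+\beta<d/2$, we have $n(2h)^d\to0$. Also $n^2(2h)^dD^2\le2^{d+4}\kappa^4\le c_0$ for small $\kappa$. Applying the lemma and averaging over the conditioned signs gives $|m_{k-1}-m_k|\le10R_n$.

Summing over $k$, we get $\Delta/2\le10MNR_n$ for large $n$. Thus $R_n\ge cab\ge c'h^{\alpha+\beta}$, which proves part 2.

**Black-box bound.** Let $R=R_n(\theta;\varepsilon,\delta)$, and assume $\delta>0$, since otherwise the claim is trivial. Call $\mu$ interior if its range is at positive distance from the boundary of $I^2$.

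Suppose first that $\theta$ is constant on interior functions. Some other $\mu$ has a different value, and it is a uniform limit of interior functions. Lemma A.2, with pilot $(1/2,\mu)$, then bounds $R$ below by a positive constant.

Otherwise, choose interior $g,g'$ with $\Delta=|\theta(g)-\theta(g')|>0$. Cut $[g,g']$ into steps of length at most $\min(\delta,c_1n^{-1/2})$, and take an endpoint of each step as pilot. Lemma A.2 gives $R\ge c\min(\delta,n^{-1/2})$.

For $\varepsilon>0$, run the chain above with $M=1$, taking for $\varphi_j$ the indicators of the cells of a grid of mesh $h$. Then $\Phi=1$. Let $b=\kappa\delta$ and $a\in[\kappa\varepsilon/2,\kappa\varepsilon]$, with $N=1/(4ab)$ an integer. Here $\kappa\le1/4$ is small enough that all surfaces take values in $I^2$.

At each step, both families are within $(\varepsilon,\delta)$ of the pilot $(1/2,\bar g)$ in sup norm. For small $h$, Lemma A.1 applies and gives $|m_{k-1}-m_k|\le10R$. It also applies, with $e\equiv1/2$ and $D=1$, to the family $g+bv^*\Lambda$ and the constant family $g$. Thus $|m_0-\theta(g)|\le10R$, and likewise $|m_N-\theta(g')|\le10R$. Hence $\Delta\le10(N+2)R$, and $R\ge c\varepsilon\delta$. ∎

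#### A.3.2. The reach of RR-AIPW and RR-OS

*Proof of Corollary 3.2.* **Upper bounds.** For $f$ as in part 2, estimate $\mathbb E[f(\mu(X))]$ by the sample mean of
$$f(\hat\mu(X))+\sum_{t=0}^1\partial_tf(\hat\mu(X))\,\mathbf 1_{T=t}\frac{Y-\hat\mu_t(X)}{\hat e_t(X)}.$$
This variable is bounded, so the standard deviation is $O(n^{-1/2})$. With $e_1=e$ and $e_0=1-e$, the bias is
$$\int\Big(f(\hat\mu)+\sum_t\partial_tf(\hat\mu)(\mu_t-\hat\mu_t)-f(\mu)\Big)+\sum_t\int\partial_tf(\hat\mu)\frac{(e_t-\hat e_t)(\mu_t-\hat\mu_t)}{\hat e_t}.$$
The first term is $O(\delta^2)$ by Taylor's theorem, and vanishes when $f$ is the identity. The second is $O(\varepsilon\delta)$ by the Cauchy–Schwarz inequality. Projecting an estimate of $\psi_t$ onto $I$ does not increase its error, and a Lipschitz map increases errors by at most a constant factor.

This proves sufficiency in part 1 and the upper bounds in part 2. For the marginal case of part 2, note that $\theta=G(f(\psi_0,\psi_1))$, as is seen from constant surfaces, and that $G\circ f$ is Lipschitz on $I^2$.

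**Lower bounds.** Those in part 2 follow from Propositions 2.4 and 3.1.

For necessity in part 1, take $\varepsilon=0$ and $\delta=1$. Then $R_n(\theta;0,1)\le Cn^{-1/2}\to0$, so Proposition 2.4 gives $\theta=G(\psi_0,\psi_1)$. For $p,p'\in I^2$, apply Lemma A.2 to constant surfaces along $[p,p']$. It gives
$$|G(p)-G(p')|\le10Cn^{-1/2}\big(1+\sqrt n\,|p-p'|_\infty/c_1\big).$$
Letting $n\to\infty$ shows that $G$ is Lipschitz. ∎

#### A.3.3. Summaries that involve the propensity score

*Proof of Proposition 3.3.* Suppose that $\Psi$ detects a split in an outcome direction. In Lemma A.5 the propensity score is then a fixed smooth function, and we obtain statement 1. A split in a propensity direction gives statement 2 in the same way, with $(\alpha,\varepsilon)$ in place of $(\beta,\delta)$.

Suppose now that $\Psi$ detects neither kind of split, and let $\nu$ be finitely supported. Split each atom $(e,\mu)$ into atoms at $(\eta,\mu)$ and $(1-\eta,\mu)$, preserving mass and barycentre. Then merge all atoms with first coordinate $\eta$, and all atoms with first coordinate $1-\eta$. By Lemma A.4, these operations do not change $\Psi$. They produce
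$$\nu^*=w_-[(\eta,m_-)]+w_+[(1-\eta,m_+)],\qquad w_\pm=\int k_\pm\,d\nu,\qquad w_\pm m_\pm=\int k_\pm\,\mu\,d\nu,$$
where $k_+=(e-\eta)/(1-2\eta)$ and $k_-=1-k_+$.

The map $\nu\mapsto\nu^*$ defined by these formulas is weakly continuous, so $\Psi(\nu)=\Psi(\nu^*)$ for every $\nu$. Moreover, $\nu^*$ depends only on the means of $e,\mu_0,\mu_1,e\mu_0,e\mu_1$. These five means equal $\mathbb E[T]$, $\psi_0$, $\psi_1$, $\psi_0-\mathbb E[(1-T)Y]$ and $\mathbb E[TY]$. Thus $\theta$ is a function of $\psi_0$, $\psi_1$ and the law of $(T,Y)$, contrary to the hypothesis. ∎
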